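# Can Subagging Change the Convergence Rate of a Regression Tree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that it can, with the ordinary CART criterion, a fixed subsample fraction and no randomization of covariates. We consider $p\ge2$ uniform covariates and an additive regression function with smooth increasing components of comparable strength. The population criterion is flat to order $\gamma$ at the first split of each covariate and nondegenerate at later splits. First, we study trees whose depth is a multiple of $p$ and whose size is polynomially below $n^{p/(p+2)}$. Averaging (i) has no first-order effect if cells are polynomially wider than the fluctuations of the first splits, and (ii) reduces the risk by a power of $n$ if they are polynomially narrower. For subsample fractions $\rho\ge1/2$ and $\gamma\le p+5/2$ we find the exact power, which depends on $\rho$ through $\pi/\arccos(-\rho)$. Second, we compare across sizes. We prove that (1) no pruning of a single CART tree has a risk exponent better than $2/(p+2)$, while (2) subagging and bootstrap bagging have a strictly better one when $p<2\gamma-3$. Such regression functions are not generic, but they exist for every $p\ge2$ and can be polynomials.

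## 1 Introduction

Bagging (Breiman, 1996) and subagging (Bühlmann and Yu, 2002) average CART trees (Breiman et al., 1984) grown on resamples of one dataset. Their success is usually attributed to the smoothing of unstable split points. Bühlmann and Yu made this precise for a stump, whose split point fluctuates on the scale $n^{-1/3}$.

Revelas, Boldea and Werker (2024) observed that such comparisons hold the tree size fixed, although either method can be tuned. They compared the methods across sizes in simulations with one covariate. Tuned subagging roughly halved the error of a tuned tree, and the two best sizes were close. They suggested tuning a single tree and reusing its size for the ensemble. This raises two questions. *Is the advantage of tuned subagging only ever a constant factor? If not, how unstable must the splits be, and are the two best sizes still the same?*

We answer these questions for a class of additive models (Assumptions 1–4). In this class the first split on each covariate fluctuates on the scale $\delta=n^{-1/(2\gamma-1)}$, where $\gamma$ measures the flatness of the criterion. The usual case is $\gamma=2$.

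First, we study the risk as a function of tree size, for cells of side $h$ polynomially larger than $n^{-1/(p+2)}$. A single tree has risk of order $h^2$. Once $h$ is polynomially below $\delta$, subagging with fraction $\rho$ multiplies this risk by
$$
n^{o(1)}\Big\{(h/\delta)^{D}+(nh^{p+2})^{-2/3}\Big\},\qquad D=\frac{\pi}{\arccos(-\rho)}-1. \tag{1}
$$
We prove matching upper and lower bounds whenever (1) is polynomially larger than $\sqrt\delta$. This always holds if $\rho\ge1/2$ and $\gamma\le p+5/2$. Thus *the subsample fraction can affect the exponent of the risk*.

Second, we prove that every pruning of a single CART tree has error at least $n^{-2/(p+2)-o(1)}$. It follows that *subagging and bagging beat the best single tree by a power of $n$ when $2\le p<2\gamma-3$*. For $p=2$ and $\gamma=4$, half-sample subagging attains $n^{-68/133+o(1)}$, against $n^{-1/2}$, and it uses polynomially smaller trees to do so. To our knowledge, this is the first proof that resampling alone can improve the convergence exponent of CART. No result requires honesty.

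**Related work.** Averaging is known to improve rates when partitions are randomized independently of the responses. Examples are averaged shifted histograms (Scott, 1985), purely random forests (Arlot and Genuer, 2014) and Mondrian forests (Mourtada et al., 2020). We use the same cancellation between shifted partitions, but our shifts come from the data and are dependent across trees. Bagging also improves nearest-neighbour rules when the resampling fraction vanishes (Biau et al., 2010). For smooth statistics its effects are of higher order (Buja and Stuetzle, 2006; Friedman and Hall, 2007).

For trees, Tan et al. (2022) proved lower bounds of order $n^{-2/(p+2)}$ under honesty. Xu et al. (2026) obtained near-minimax rates for CART over Hölder classes of order at most one, under structural conditions. Chetverikov et al. (2026) proved that bagged trees with fixed node size are inconsistent for one covariate.

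Cube-root limits for split points go back to Kim and Pollard (1990), Bühlmann and Yu (2002) and Banerjee and McKeague (2007). Slower rates for a flat criterion appear in the clustering work of Serinko and Babu (1992). The constant $\pi/\arccos(-\rho)$ is the classical exponent of Brownian motion in a wedge (Spitzer, 1958; Evans, 1985). The sensitivity of Brownian extrema to resampling is also known (Warren, 1999).

**Organization.** Section 2 defines the methods. Section 3 gives the risk as a function of tree size, and Section 4 compares subagging with the best single tree. Section 5 describes the limits of the results and Section 6 concludes. Proofs are in the appendix.

## 2 Regression Trees and Their Averages

We observe $\mathcal D_n=(X_i,Y_i)_{i\le n}$, drawn independently from $Y=f(X)+\varepsilon$ with $X\in[0,1]^p$. A tree is grown with observation weights $w_i$, whose sum is $k$.

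- A *single tree* has $w_i=1$.
- In *subagging*, $w$ indicates a uniform subsample of size $k=\lfloor\rho n\rfloor$, where $\rho\in(0,1)$ is fixed.
- In *bagging*, $w$ holds the multiplicities of a bootstrap sample of size $k=n$. We then set $\rho=1/2$ in all formulas.

### 2.1 The Criterion and Its Maximizers

Let $N(C)$ and $\bar Y_C$ be the weighted count and mean response in a cell $C$. CART splits $C$ into $C_L$ and $C_R$ by maximizing, over all covariates and thresholds, the square of
$$
\hat\Gamma=\frac{\sqrt{N(C_L)N(C_R)}}{N(C)}\,(\bar Y_{C_R}-\bar Y_{C_L}).
$$
Thresholds are midpoints between consecutive observations in the cell, and ties are broken arbitrarily. A leaf $C$ predicts $\bar Y_C$.

Suppose $X$ is uniform and $f(x)=\sum_jf_j(x_j)$. The population version of $\hat\Gamma$ for covariate $j$ then depends only on the $j$th side $I=[a,b]$ of the cell:
$$
\Gamma_j(s;I)=\frac{\sqrt{(s-a)(b-s)}}{b-a}\big(\bar f_j[s,b]-\bar f_j[a,s]\big).
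$$
Here $\bar f_j$ denotes the mean over an interval. Put $\Gamma_j(I)=\max_s\Gamma_j(s;I)$. Differentiation gives
$$
\partial_s\Gamma_j(s;I)=-\frac{E_j(a,s,b)}{2\sqrt{(s-a)(b-s)}},\qquad E_j(a,s,b)=2f_j(s)-\bar f_j[a,s]-\bar f_j[s,b]. \tag{2}
$$
The maximum can be flat for a simple function. For $u+2u^3$ on $[-1,1]$, the squared criterion is $1-\frac34u^4-\frac14u^6$.

### 2.2 Tree Size and Risk

Let $T$ be the tree of depth $p\ell$, and put $h=2^{-\ell}$, so that $T$ has at most $h^{-p}$ leaves. The ensemble is $\bar T=\mathbb E[T\mid\mathcal D_n]$. Its risk is $\bar R=\mathbb E\|\bar T-f\|^2$, with the norm of $L^2([0,1]^p)$. We write $R_1$ for the risk of the single tree of the same depth.

A *pruning* is any tree obtained from the fully grown single tree by collapsing nodes. This covers fixed depth, best-first growth to a given number of splits, and cost-complexity pruning.

## 3 The Risk of Subagging as a Function of Tree Size

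**Assumption 1 (model).** The dimension $p\ge2$ is fixed and $X$ is uniform. The noise is independent of $X$, centred and sub-Gaussian, with positive variance. Moreover $f(x)=\sum_jf_j(x_j)$, where each $f_j'$ is positive and Lipschitz on $[0,1]$.

**Assumption 2 (first splits).** There are $\gamma\ge2$, $c>0$ and points $s_j\in(0,1)$ such that, for $I=[0,1]$ and all $s\in I$,
$$
\Gamma_j(s_j;I)-\Gamma_j(s;I)\ge c|s-s_j|^\gamma.
$$
Near $s_j$, $\partial_s\Gamma_j(s;I)=O(|s-s_j|^{\gamma-1})$. Finally, $\Gamma_1(I)>\dots>\Gamma_p(I)$.

For covariate $j$, call $[0,1]$ the interval of level $0$. Splitting each interval of level $t$ at the maximizer of $\Gamma_j$ gives the intervals of level $t+1$.

**Assumption 3 (later splits).** On each interval of level $t\ge1$, the criterion has a unique maximizer, at which its second derivative is negative.

**Assumption 4 (comparable components).** We have $\sup2^t\Gamma_j(I)<2\inf2^t\Gamma_j(I)$. Both extrema are over all $j$, all $t\ge0$ and all intervals $I$ of level $t$.

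Assumption 4 makes CART choose every covariate once in each round of $p$ splits. Linear functions with strictly decreasing slopes in $[1,2)$ satisfy Assumptions 2–4 with $\gamma=2$. Flatter examples exist as well.

**Proposition 1.** *For every $p\ge2$ and $\gamma\ge3$, some $f$ satisfies Assumptions 1–4. If $\gamma$ is an even integer, $f$ can be a polynomial.*

Recall $D\in(0,1)$ from (1). It equals $1/2$ when $\rho=1/2$. Define
$$
\beta=\frac1{2\gamma-1},\qquad G(\alpha)=\min\Big\{D(\alpha-\beta),\ \tfrac23\big(1-(p+2)\alpha\big)\Big\}.
$$

**Theorem 2.** *Let Assumptions 1–4 hold, and let $h=n^{-\alpha+o(1)}$ with $0<\alpha<1/(p+2)$ and $\alpha\ne\beta$. Then $R_1\asymp h^2$, and the following hold.*

1. *If $\alpha<\beta$, then $\bar R/R_1\to1$, for subagging and for bagging.*
2. *If $\alpha>\beta$, then $\bar R\le n^{-2\alpha-\min\{G(\alpha),\,\beta/2\}+o(1)}$, for subagging and for bagging.*
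3. *If $\alpha>\beta$ and $G(\alpha)<\beta/2$, then for subagging*
$$
\bar R=n^{-2\alpha-G(\alpha)+o(1)}.
$$
*The same holds for bagging if the first entry in $G(\alpha)$ is strictly the smaller one.*

We outline where the two terms in (1) come from.

- *The first splits.* Moving a first split moves the whole partition beneath it. The error at $x$ is therefore a sawtooth function of that split, with height and period of order $h$. Two resamples choose their splits by maximizing two Brownian motions with correlation $\rho$ and a common drift. The maximizers lie within $h$ of each other with probability about $(h/\delta)^D$. We show that more distant pairs cancel, and that the close pairs do not.
- *The last splits.* These fluctuate by $\eta=h(nh^{p+2})^{-1/3}$. Different trees place them preferentially at the same features of the noise, so averaging leaves an error of order $\eta$. This exceeds the standard error $(nh^p)^{-1/2}$ of a leaf mean.

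## 4 Subagging versus the Best Single Tree

**Theorem 3.** *Let Assumptions 1–4 hold and let $\kappa>0$. With probability tending to one, every pruning $T$ of the single tree satisfies $\|T-f\|^2\ge n^{-2/(p+2)-\kappa}$.*

The pruning may be chosen with knowledge of $f$, and its leaves may be arbitrarily small. The exponent is sharp, as Theorem 2 shows on letting $\alpha\uparrow1/(p+2)$.

**Corollary 4.** *Let Assumptions 1–4 hold.*

1. *If $p<2\gamma-3$, then at a suitable depth $\bar R\le n^{-r+o(1)}$ for some $r>2/(p+2)$. This holds for bagging, and for subagging with any fixed $\rho$.*
2. *If also $\rho\ge1/2$ and $\gamma\le p+5/2$, then among the sizes in Theorem 2 the best risk exponent of subagging is $r^*$. It is attained only at $\alpha^*$, where*
$$
\alpha^*=\frac{2+3D\beta}{2p+4+3D}<\frac1{p+2},\qquad r^*=\frac23\big(1-(p-1)\alpha^*\big).
$$
3. *If $p\ge2\gamma-3$, then $\bar R/R_1\to1$ at every size in Theorem 2.*

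Indeed, $p<2\gamma-3$ means $\beta<1/(p+2)$. The expression $2\alpha+\frac23(1-(p+2)\alpha)$ is strictly decreasing and equals $2/(p+2)$ at $\alpha=1/(p+2)$. The other two exponents in Theorem 2(2) exceed $2/(p+2)$ there, so a slightly smaller $\alpha$ proves the first claim. Under the conditions of the second claim, $G(\alpha)<\frac12(\frac1{p+2}-\beta)\le\beta/2$, and $\alpha^*$ equates the two entries of $G$. In the third case, $\alpha<\beta$ always.

For $\gamma=4$ and $\rho=1/2$ the exponents are as follows.

| $p$ | Best single tree | Subagging at $\alpha^*$ |
|---|---|---|
| 2 | $1/2$ | $68/133$ |
| 3 | $2/5$ | $66/161$ |
| 4 | $1/3$ | $64/189$ |

In the setting of Corollary 4(2), the gain in exponent vanishes as the size approaches $n^{p/(p+2)}$. *The ensemble therefore needs its own tuning.*

## 5 Robustness and Limits

**Number of trees.** An average of $B$ trees has risk $\bar R+O(h^2/B)$, and this risk is at least $\bar R$. The conclusions therefore hold with $B\ge n^{\beta/2}$.

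**Flatness.** The condition $\gamma>2$ is not generic. The usual case $\gamma=2$ falls under Corollary 4(3). We do not claim a rate improvement for typical regression functions.

**Other sizes.** Theorem 3 covers single trees of all sizes. Theorem 2 does not cover deeper ensembles, depths that are not multiples of $p$, or vanishing subsample fractions. The cap $\beta/2$ comes from a coupling error, and we do not claim that it is sharp.

## 6 Conclusion

Resampling alone can make CART converge at a faster polynomial rate than any pruning of a single tree. In the model and range of sizes studied here, this happens exactly when the first splits fluctuate on a polynomially larger scale than the cells of the best single tree. Instability is thus the source of the gain, but the usual cube-root instability is not enough.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Work on $[-1,1]$; an affine change of variable leaves $\Gamma$ unchanged. For odd $g$ with $A=\int_0^1g$, the root criterion satisfies
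$$
A-\Gamma(u)=\frac{\Delta(u)}{\sqrt{1-u^2}},\qquad \Delta(0)=\Delta'(0)=0,\qquad\Delta''(u)=g'(u)-A(1-u^2)^{-3/2}.
$$
Let $\mu>0$ be small. In this proof, $o(1)$ refers to $\mu\to0$. Set
$$
g'(u)=\begin{cases}A(1-u^2)^{-3/2}+|u|^{\gamma-2},&|u|\le u_0,\\ |u|^\mu,&|u|\ge u_0.\end{cases}
$$
Continuity determines $A$ from $u_0$. As $u_0^\mu$ ranges over $[0.4,0.6]$, we have $A=u_0^\mu+o(1)$ and $\int_0^1g=\frac12+o(1)$. So some $u_0$ gives $A=\int_0^1g$, and then $u_0^\mu\to\frac12$.

*The first split.* On $[0,u_0]$ we have $\Delta''=u^{\gamma-2}$. On $[u_0,\frac12]$ we have $\Delta''>0$, because $u^\mu(1-u^2)^{3/2}$ is log-concave and exceeds $A$ at both ends. For $u\ge\frac12$, $\Gamma(u)=(\frac12+o(1))\sqrt{1-u^2}<A$. This gives the flatness in Assumption 2.

*Later splits.* On $I=[a,b]\subset[0,1]$ we have $(u/b)^\mu\le g'(u)/g'(b)\le1$. After rescaling, $g$ is thus within $O(\mu(b-a)/b)$ of a linear function, uniformly on $I$ and in $C^1$ on its middle half. By (2), Assumption 3 holds. Writing $\omega(I)=g(b)-g(a)$, we also get $\Gamma(I)=(\frac14+O(\mu))\omega(I)$. For either child $I'$,
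$$
2\omega(I')/\omega(I)=1+O(\mu(b-a)/b).
$$
Once a branch stops touching $0$, the ratio $(b-a)/b$ decays geometrically. The remaining factors then multiply to $1+O(\mu)$.

Now consider $I=[0,b]$. For $u^{1+\mu}$ on $[0,1]$, equation (2) puts the split at $\frac12+\mu(\log2-\frac12)+O(\mu^2)$. If $b\ge u_0$, then $g$ differs from a multiple of this power by $O(\mu u_0/b)\,\omega(I)$. The left child therefore has
$$
2\omega(I')/\omega(I)=1-\mu(1-\log2)+O(\mu^2+\mu u_0/b).
$$
There are $(1+o(1))/\mu$ such levels. For $b<u_0$ the factor is $1+O(b)$. Hence all values $2^t\Gamma(I)$, including that of the root, lie in $[1/e-o(1),\frac12+o(1)]$.

Fix a small $\mu$, and take $f_j(x)=a_jg(2x-1)$ with $1.4\ge a_1>\dots>a_p\ge1$. Since $1.4\,e/2<2$, Assumption 4 holds.

*Polynomials.* If $\gamma$ is even, $g$ is smooth near $0$. Its Bernstein polynomials on $[-1,1]$ are odd and have uniformly bounded second derivatives. They converge in $C^1$, and with all derivatives near $0$. Adding a small odd polynomial of fixed degree, with zero integral over $[0,1]$, restores the equations $\Delta^{(i)}(0)=0$ for $i<\gamma$. Assumption 2 then persists. Assumptions 3 and 4 persist by continuity at finitely many levels, and by (3) below at the others. ∎

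### A.2 Proof of Theorem 2

Write $L=\log n$, and let $c,K$ denote positive constants. The notations $U\lesssim V$ and $U=\tilde O(V)$ mean $|U|\le L^KV$. An event is *overwhelming* if its complement has probability smaller than every power of $n$. Such complements are negligible in the expectations below, since $|T|\le\max_i|Y_i|$. Put
$$
\delta=n^{-\beta},\qquad\zeta=(nh^{p+2})^{-1/3},\qquad\eta=h\zeta.
$$

#### A.2.1 Population splits

Drop the index $j$. Since $\bar f[a,s]=\int_0^1f(a+t(s-a))dt$, the partial derivatives of $E$ in (2) are Lipschitz, and $E_a,E_b<0$. On an interval of length $w$, we have $E_s=f'(a)+O(w)$ and $E_a,E_b=-f'(a)/2+O(w)$. Every short interval therefore has a unique maximizer $m=m(a,b)$, and
$$
\begin{aligned}
&m=\tfrac12(a+b)+O(w^2),&&\Gamma(I)=\tfrac14f'(a)w(1+O(w)),\\
&m_a,\ m_b=\tfrac12e^{O(w)},&&\Gamma(I)-\Gamma(s;I)\ge c(s-m)^2/w.
\end{aligned}\tag{3}
$$
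The derivatives $m_a,m_b$ are uniformly Lipschitz.

By Assumption 4, intervals of level $t$ have length of order $2^{-t}$, so only finitely many are not short. By Assumption 3 and the implicit function theorem, the same statements hold near each of those with $t\ge1$.

For $s$ near $s_j$, split first at $s$ and then at population maximizers. By (3), $2^t|I|$ and $2^t\Gamma(I)$ change by factors $1+O(2^{-t})$ from parent to child. At each fixed level they are continuous in $s$. So Assumption 4 holds uniformly over a neighbourhood of $s_j$.

The endpoints $e(s)$ of level $\ell$, and their neighbours $\tilde e(s)$, satisfy
$$
e'\asymp\min(e,1-e),\qquad\operatorname{Lip}(e')\le K\ell,\qquad|e'-\tilde e'|\le K\ell h. \tag{4}
$$
To see this, note that a new endpoint at level $t$ has derivative $m_aa'+m_bb'$, with $m_a,m_b=\frac12e^{O(2^{-t})}$. Comparison with exact bisection gives the first claim. At each level, the Lipschitz constant is multiplied by $1+O(2^{-t})$ and increased by $O(1)$. The difference between neighbouring derivatives is halved and increased by $O(2^{-t})$.

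Let $I_j(x,s)$ be the resulting interval of level $\ell$ containing $x\in[0,1]$, and put
$$
\psi_j(x,s)=\bar f_j[I_j(x,s)]-f_j(x).
$$

#### A.2.2 Empirical splits

Overwhelmingly, $\max w_i\le L$, $\max|Y_i|\le L$, and every box $A$ satisfies
$$
\big|N(A)-k|A|\big|+\Big|\sum_{X_i\in A}w_i\varepsilon_i\Big|\lesssim\sqrt{n|A|}+1. \tag{5}
$$
For the counts, condition on the weights and apply Bernstein's inequality on a grid of mesh $1/n$. For the noise, condition also on the design, from which boxes cut out polynomially many subsets.

Now write $f_j(x_j)=f_j(a)+\int_a^{x_j}f_j'$. This shows that centred weighted sums of $f-y$ over $A$ obey (5) with an extra factor $O(\sup_A|f-y|)$, for every constant $y$. The same is true for each component of $f$.

**Lemma 5.** *There are $R=L^K$ and $\eta_+=L^K\eta$ such that, overwhelmingly, the following hold on every branch.*

- *Each round of $p$ splits uses every covariate once, and the first round uses the order $1,\dots,p$.*
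- *The first split $S_j$ on covariate $j$ satisfies $|S_j-s_j|\le R\delta$.*
- *Later splits lie within $\eta_+$ of the corresponding population splits started from $S_j$.*

*Proof.* Consider a cell $C$ with $m_C=k|C|$ and $j$th side $I$. Uniformly in the threshold, (5) gives
$$
|\hat\Gamma-\Gamma|\lesssim m_C^{-1/2}. \tag{6}
$$
Indeed, if the smaller child has volume $\tilde O(1/n)$, both criteria are of this order. Otherwise let $m'$ be its expected count. The relative errors of the counts and the errors of the means are $\tilde O(m'^{-1/2})$, and they are multiplied by $O(\sqrt{m'/m_C})$.

For thresholds at distance at least $c|I|$ from the ends, $\hat\Gamma=\Theta(\hat v)$ and $\Gamma=\Theta(v)$ for a fixed smooth function $\Theta$. Here $\hat v$ lists the two counts and two response sums divided by $m_C$, and $v$ is its population version. With $\tau=|s-s'|/|I|$, Taylor's formula and (5) give
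$$
\big[\hat\Gamma-\Gamma\big]_{s'}^{s}=\nabla\Theta(v(s))\cdot\big[\hat v-v\big]_{s'}^{s}+\tilde O\big(\tau m_C^{-1/2}+m_C^{-1}\big). \tag{7}
$$
In particular, this increment is $\tilde O(\sqrt{\tau/m_C}+1/m_C)$.

We now use induction along a branch. In round $t$, all sides have order $H=2^{-t}\ge h$, and the error in (6) is $o(H)$. Assumption 4 therefore forces the use of a covariate not yet used in that round. Assumption 2 fixes the order in the first round.

By (6), the chosen threshold is within $o(H)$ of the population maximizer for the current cell. Let $\tau$ be its relative displacement. In the first round, (7) gives $\tau^\gamma\lesssim\sqrt{\tau/n}+1/n$, so $\tau\lesssim\delta$. In later rounds, (3) and (7) give
$$
H\tau^2\lesssim\sqrt{\tau/(nH^p)}+1/(nH^p).
$$
Hence $H\tau\lesssim H(nH^{p+2})^{-1/3}\le\eta$. By (3), earlier errors are multiplied by $1+O(2^{-t})$. The accumulated error is thus $\tilde O(\eta)=o(h)$, which closes the induction. ∎

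Let $S_j(x)$ be the first split on covariate $j$ along the branch of $x$. It depends on $x$ only through $x_1,\dots,x_{j-1}$. Outside the overwhelming event, set $S_j=s_j$.

Let $\chi_j(x_j,s)$ indicate that $x_j$ is within $\eta_+$ of an endpoint $e(s)$. Leaf means have error $\tilde O((nh^p)^{-1/2})\le\eta_+$. So, overwhelmingly and for all $x$,
$$
T(x)-f(x)=\sum_j\psi_j(x_j,S_j(x))+O\Big(\eta_++h\sum_j\chi_j(x_j,S_j(x))\Big). \tag{8}
$$
Since $f_j'\asymp1$, this gives $R_1\asymp h^2$.

If $\alpha<\beta$, all splits are within $o(h)$ of those of the population tree $T^0$. Then $\mathbb E\|T-T^0\|^2=o(h^2)$ for all three weighting schemes, which proves part 1. From now on $\alpha>\beta$, so that $n^{-1/4}\le h\le\delta$.

#### A.2.3 Oscillation of the error

**Lemma 6.** *Let $\bar x=\min(x,1-x)\ge\sqrt\delta$. Regard $\psi=\psi_j(x,\cdot)$ and $\chi=\chi_j(x,\cdot)$ as functions on $[s_j-R\delta,s_j+R\delta]$, and let $J$ be any subinterval.*

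1. *We have $|\psi|\le Kh$ and $|\int_J\psi|\lesssim h^2/\bar x$.*
2. *We can write $\chi=\chi^0+\chi^1$, with $0\le\chi^0\lesssim\zeta$, $|\chi^1|\le1$ and $|\int_J\chi^1|\lesssim\zeta h/\bar x$.*
3. *Both $\psi/h$ and $\chi$ have total variation $\tilde O(\delta/h)$. If $\bar x\ge c$ and $|J|\ge c\delta$, the mean of $\psi^2$ over $J$ is of order $h^2$.*

*Proof.* If $I_j(x,s)=[a(s),b(s)]$, then $\psi=\frac12f_j'(x)(a+b-2x)+O(h^2)$. By (4), this interval passes over $x$ as $s$ runs through a range $[t_0,t_1]$ of length of order $h/\bar x$. During the passage, $a'$ and $b'$ are within $O(\ell h/\bar x)$ of one constant $v$. Therefore
$$
a+b-2x=\int_{t_0}^sb'-\int_s^{t_1}a'=v(2s-t_0-t_1)+O(\ell h^2/\bar x^2).
$$
The linear term integrates to zero. So complete passages contribute $\tilde O(\delta h^2/\bar x^2)$ to $\int_J\psi$. The two incomplete ones contribute $O(h^2/\bar x)$. This proves the first claim. The third follows from the same description, since there are $\tilde O(\delta/h)$ passages and $\psi$ is monotone on each.

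For the second claim, let $\chi^0$ be the average of $\chi$ on consecutive blocks of length $h/\bar x$. During a block, $O(1)$ endpoints come near $x$, each for a duration $O(\eta_+/\bar x)$. ∎

#### A.2.4 The maximizers of two correlated Brownian motions

Call a function $g$ *$\lambda$-oscillating* if $|g|\le1$ and $|\int_Jg|\le\lambda$ for every interval $J$.

Let $W,W'$ be standard Brownian motions on $[0,1]$ with correlation $\rho$. Denote their maximizers by $V,V'$, and put
$$
U_t=(\max W-W_t,\ \max W'-W'_t).
$$

**Lemma 7.** *Let $|\Psi|\le1$ and $|g_1|\le1$. Let $g_2$ be $\lambda$-oscillating and supported on $[\frac13,\frac23]$, with $\lambda\le1$. Then*
$$
\mathbb E[g_1(V)g_2(V')\Psi(U_0,U_1)]=\iint g_1(s)g_2(s')c_\Psi(s')|s-s'|^{D-1}ds\,ds'+O(\lambda^{(1+D)/2}),
$$
*and both sides are $O(\lambda^D)$. Here $c_\Psi(s)$ is the integral of $\Psi$ against a fixed positive continuous kernel. It is bounded and Lipschitz on $[\frac13,\frac23]$. All constants depend only on $\rho$.*

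*Proof.* A linear map turns $(W,W')$ into standard planar Brownian motion. It turns the positive quadrant into a wedge of angle $\theta=\arccos(-\rho)\in(\pi/2,\pi)$. We use these coordinates and put $\nu=\pi/\theta=1+D$.

The heat kernel killed on leaving the wedge is (Carslaw and Jaeger, 1959)
$$
P_t(re^{i\phi},r'e^{i\phi'})=\frac2{\theta t}e^{-(r^2+r'^2)/2t}\sum_{m\ge1}I_{m\nu}(rr'/t)\sin(m\nu\phi)\sin(m\nu\phi').
$$
In particular, the probability of surviving for time $t$, starting at distance $r$ from the vertex, is $O((r/\sqrt t)^\nu)$. Apply this on both sides of a short interior interval $J$. It gives $\mathbb P(V,V'\in J)=O(|J|^\nu)$, and so $\mathbb P(V=V')=0$.

*The joint density.* Let $\mathbf a,\mathbf b$ lie on the two sides of the wedge, at distances $a,b$ from the vertex. Let $H_t(z,\mathbf a)=\frac12\partial_{\mathbf n}P_t(z,\mathbf a)$ be the density of the exit time and place. Put
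$$
Q_\tau(a,b)=\int H_t(y,\mathbf a)H_{\tau-t}(y,\mathbf b)\,dy.
$$
By the semigroup property, this is a multiple of the double normal derivative of $P_\tau$, and it does not depend on $t\in(0,\tau)$. For $s<s'$, the density of $(U_0,V,V',U_1)$ at $(z,s,s',z')$ is a constant times
$$
\iint H_s(z,\mathbf a)\,Q_{s'-s}(a,b)\,H_{1-s'}(z',\mathbf b)\,da\,db. \tag{9}
$$

To derive (9), use the classical decomposition of linear Brownian motion on $[0,t]$ at its maximum (see Denisov, 1984). The time $s$ of the maximum, its height $y$ and the final drawdown $z$ have density $2\pi_y(s)\pi_z(t-s)$, where $\pi_y$ is the first-passage density for level $y$. Given these, the initial piece and the reversed final piece are independent first-passage bridges.

Now fix $t\in(s,s')$. Apply the decomposition to $W$ run backward from $t$, and to $W'$ run forward from $t$. The two halves are independent, and each has an independent transverse Brownian coordinate. Their maxima supply the two coordinates of $y=U_t$. The event $V<t<V'$ says that neither half crosses the other side of the wedge. The halves therefore contribute $2\int H_s(z,\mathbf a)H_{t-s}(y,\mathbf a)da$ and $2\int H_{s'-t}(y,\mathbf b)H_{1-s'}(z',\mathbf b)db$. Integrating over $y$ gives (9). The case $s'<s$ is symmetric.

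*Bounds on $H$.* Comparison with a half-plane gives $\|H_t(\cdot,\mathbf a)\|_1\le Kt^{-1/2}$. For $t\in[\frac14,\frac34]$, the series gives
$$
H_t(\cdot,\mathbf a)=a^Du_t+\mathcal R_t,\qquad\|\mathcal R_t\|_1+\|\partial_t\mathcal R_t\|_1\le Ka^{D+1}(1+a)^K. \tag{10}
$$
Here $u_t(re^{i\phi})=ct^{-1-\nu}r^\nu e^{-r^2/2t}\sin(\nu\phi)$, which is the same for both sides. For $a\le1$, expand the first Bessel function, and bound the others by $I_\mu(x)\le(x/2)^\mu e^x/\mu!$. For $a\ge1$, use $\sum m^2I_{m\nu}(x)\le\sum m^2I_m(x)\le xe^x$. For the time derivative, use $xI_\mu'(x)\le(\mu+x)I_\mu(x)$.

*Bounds on $Q$.* Scaling gives $Q_\tau(a,b)=\tau^{-2}Q_1(a/\sqrt\tau,b/\sqrt\tau)$. The half-plane comparison gives $Q_1\le Ke^{-c(a^2+b^2)}$, because $|\mathbf a-\mathbf b|^2\ge a^2+b^2$.

A Brownian bridge of duration $\tau$ is a line segment plus $\sqrt\tau$ times a standard bridge. As the wedge is convex, its probability of staying inside decreases with $\tau$. Passing to the boundary, $\tau e^{|\mathbf a-\mathbf b|^2/2\tau}Q_\tau$ is nonincreasing. Therefore
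$$
|\partial_\tau Q_\tau|\le\tau^{-2}|\mathbf a-\mathbf b|^2Q_\tau-\partial_\tau Q_\tau.
$$
Integrate this over $\tau\in[1,2]$ and use scaling. For all $i,j\ge0$ we obtain
$$
\iint a^ib^j\big(Q_\tau+\tau|\partial_\tau Q_\tau|\big)da\,db=K_{ij}\,\tau^{(i+j)/2-1},\qquad K_{ij}<\infty. \tag{11}
$$

*Cancellation.* Let $q(s,s')$ be the integral of the density against $\Psi(z,z')$, and put $\tau=|s-s'|$. By (10) and (11),
$$
q=c_\Psi(s')\tau^{D-1}+\tilde q,\qquad c_\Psi(s)=c\iint\Psi(z,z')u_s(z)u_{1-s}(z')\,dz\,dz'.
$$
Take $s'\in[\frac13,\frac23]$. If $s\in[\frac14,\frac34]$, then $|\tilde q|+\tau|\partial_{s'}\tilde q|\le K\tau^{D-1/2}\le K\tau^{(D-1)/2}$. For other $s$, we have $|\tilde q|+|\partial_{s'}\tilde q|\le K/\sqrt{s(1-s)}$.

On $\tau\le\lambda$, bound the integral absolutely. Elsewhere, integrate by parts in $s'$, using that $g_2$ has a primitive bounded by $\lambda$. This gives $O(\lambda^{(1+D)/2})$ for $\tilde q$, and $O(\lambda^D)$ for the main term. ∎

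#### A.2.5 Adding the drift

Now let $W,W'$ be two-sided. Let $V,V'$ maximize $W-d$ and $W'-d$ on $[-R,R]$. The deterministic drift may depend on $n$, and satisfies
$$
d(0)=0,\qquad d(u)\ge c|u|^\gamma,\qquad|d'(u)|\le K|u|^{\gamma-1}. \tag{12}
$$

**Lemma 8.** *The following hold uniformly over such drifts.*

1. *If $g$ is $\lambda$-oscillating and $\lambda\ge1/n$, then $\mathbb E[g(V)g(V')]\le n^{o(1)}\lambda^D$.*
2. *Suppose also that $\lambda\le n^{-c}$, that $g$ has total variation $\tilde O(1/\lambda)$, and that $\int_{0.4}^{0.6}g^2\ge c$. Then $\mathbb E[g(V)g(V')]\ge n^{-o(1)}\lambda^D$.*
3. *If $0\le g\le2$, then $\mathbb Eg(V)\lesssim(\int g)^{1/2}+1/n$.*
4. *Let $r\ge1/n$ and $Z=W-d$. The probability that $Z(u)\ge Z(V)-y\sqrt r$ for some $u$ with $|u-V|>2r$ is at most $KLy+1/n$.*

*Proof.* Write $W=\sqrt\rho\,W_0+\sqrt{1-\rho}\,W_1$, and write $W'$ likewise with the same $W_0$. Then $\mathbb E[g(V)g(V')]=\mathbb EF^2$, where $F=\mathbb E[g(V)\mid W_0]$.

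Changing the drift translates the argument of $F$. Suppose the change has a derivative bounded in $L^2$. Since $|F|\le1$, the Cameron–Martin formula and Hölder's inequality give, for each $\kappa\in(0,1)$,
$$
\mathbb EF_{\rm new}^2\le K_\kappa(\mathbb EF_{\rm old}^2)^{1-\kappa}. \tag{13}
$$

*Claims 1 and 3.* Overwhelmingly $|V|\le R/2$. Cover this range by $\tilde O(1)$ equal intervals $J$ such that $\int_{3J}d'^2\le1$, where $3J$ is the concentric triple. By the triangle inequality, it suffices to treat $g\mathbf 1_J$.

By Jensen's inequality, we may condition further on all increments outside $3J$. The event $V\in3J$ then depends only on the drawdowns at the two ends of $3J$. Without drift on $3J$, Lemma 7 gives the bound $K(\lambda/|J|)^D$. Inequality (13) restores the drift and proves claim 1. For claim 3, use the same cover, Cauchy–Schwarz to remove the drift, and the arcsine law.

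*Claim 2.* By (13), we may set $d'=0$ on $[0,1]$. Let $V_0,V_0'$ be the maximizers on $[0,1]$. Integrating out the increments outside this interval replaces $g(V)$ by $g(V_0)\Psi+\Upsilon$. Here $\Psi$ and $\Upsilon$ are bounded functions of the two end drawdowns, and $\Psi$ is the conditional probability that $V\in[0,1]$. By (12), $\Psi\ge\frac12$ when both drawdowns exceed a constant. Hence $c_\Psi\ge c$.

Let $\phi$ be a Lipschitz cutoff supported on $[\frac13,\frac23]$ and equal to one on $[0.4,0.6]$. Put $g_2=g\phi^2/c_\Psi$, which is a bounded multiple of a $\lambda$-oscillating function. Lemma 7 gives
$$
\mathbb E[g(V)g_2(V_0')]=\iint(g\phi)(s)(g\phi)(s')|s-s'|^{D-1}ds\,ds'+O(\lambda^{(1+D)/2}).
$$
Here we used integration by parts twice. The main term from $\Upsilon$, which has $g_1=1$, is $O(\lambda)$. Replacing $\phi(s')^2$ by $\phi(s)\phi(s')$ also costs $O(\lambda)$.

The double integral equals $c\int|\widehat{g\phi}(\xi)|^2|\xi|^{-D}d\xi$. The bound on total variation gives $\|(g\phi)(\cdot+t)-g\phi\|_2^2\lesssim|t|/\lambda$. So at least half of the Fourier mass lies at $|\xi|\lesssim1/\lambda$, and the integral is at least $L^{-K}\lambda^D$. Since $\mathbb E[g_2(V_0)g_2(V_0')]\le K\lambda^D$, Cauchy–Schwarz for the conditional expectations given $W_0$ proves claim 2.

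*Claim 4.* Tile the range by intervals $J$ of length $r$, and put $\Delta_J=\max_JZ-\sup_{(3J)^c}Z$. Take the trapezoid equal to $\sqrt r$ on $J$ and zero outside $3J$. Its coefficient $\xi$ in $W$ is $N(0,\frac12)$ and is independent of the orthogonal remainder. Given the remainder, $\Delta_J$ is a constant plus $\xi\sqrt r$. The Gaussian hazard-rate bound gives
$$
\mathbb P(0\le\Delta_J\le y\sqrt r,\ |\xi|\le L)\le KLy\,\mathbb P(\Delta_J\ge0).
$$
Almost surely, $\Delta_J\ge0$ implies $V\in3J$. So the probabilities on the right have a bounded sum over $J$. ∎

#### A.2.6 The first splits of two resampled trees

**Lemma 9.** *Fix $j$, and fix $x$ with $|x_i-s_i|\ge\sqrt\delta$ for all $i$. Let $\hat V,\hat V'$ be the values of $(S_j(x)-s_j)/\delta$ in two independent resamples. There is a drift satisfying (12) such that*
$$
\big|\mathbb E[g(\hat V)g(\hat V')]-\mathbb E[g(V)g(V')]\big|\le n^{o(1)}\sqrt\delta
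$$
*for every $g$ with $|g|\le1$ and total variation $\tilde O(\delta/h)$. The bound is uniform in $x$.*

*Proof.* By Lemma 5, the cell being split has faces within $R\delta$ of a deterministic box $A$. There are finitely many choices of $A$ as $x$ varies.

In (7), replace the cell by $A$, freeze the gradient at $s_j$, and replace $f_j(X_{ij})$ by $f_j(s_j)$ in the centred sums. By (5), for $s,s'$ within $R\delta$ of $s_j$,
$$
\big[\hat\Gamma-\Gamma\big]_{s'}^s=\frac{M(s)-M(s')}k+\tilde O\Big(\sqrt{\delta|s-s'|/n}+1/n\Big). \tag{14}
$$
Here $M(s)-M(s')$ is the centred sum of $w_i\xi_i$ over $s'<X_{ij}\le s$, with
$$
\xi_i=\mathbf 1\{X_i\in A\}\big(c_1+c_2(Y_i-f_j(X_{ij}))\big),\qquad c_2\ne0.
$$
The variable $\xi_i$ is independent of $X_{ij}$.

Only the strip $|X_{ij}-s_j|\le R\delta$ enters (14). Up to total variation error $O(R\delta)$, the number of observations in it is Poisson. With the same error, their weights are independent Bernoulli$(\rho)$ variables for subagging, or Poisson$(1)$ variables for bagging. We have used two standard bounds:

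- Binomial$(n,q)$ is within $q$ of Poisson$(nq)$.
- Drawing $m$ of $n$ two-coloured balls with or without replacement gives laws within $4m/n$ (Diaconis and Freedman, 1980).

The pair $(M,M')$ is now a centred compound Poisson process with all moments. Its correlation is $(\mathbb Ew)^2/\mathbb Ew^2=\rho$.

We use the following strong approximation (Götze and Zaitsev, 2009). Take i.i.d. centred vectors with nonsingular covariance and a finite moment of order $q\ge2$. Their first $m$ partial sums can be coupled with Gaussian sums of the same covariance, so that the maximal error has $q$th moment $O(m)$.

Apply this to increments of length $1/n$, with $q$ large. Fix $\kappa>0$. Outside an event of probability $\tilde O(\delta)$, $\hat V$ then maximizes $W-d+e$, where
$$
d(u)=c\sqrt{n/\delta}\,\big(\Gamma_j(s_j;[0,1])-\Gamma_j(s_j+\delta u;[0,1])\big)
$$
and
$$
|e(u)-e(u')|\le n^\kappa\big(\sqrt{\delta|u-u'|}+(n\delta)^{-1/2}\big).
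$$
The same holds for $\hat V'$ and $W'$. The drift satisfies (12), because $n\delta^{2\gamma-1}=1$.

Put $r_0=1/(n\delta^2)$. Apply Lemma 8(4) at the scales $2^ir_0$, with $y=3n^\kappa\sqrt\delta$. This gives $\mathbb P(|\hat V-V|>2r_0)\lesssim n^\kappa\sqrt\delta$.

The oscillation of $g$ on $[u-2r_0,u+2r_0]$ has integral $\tilde O(r_0\delta/h)=\tilde O(n^{-1/2})$ over $u$. By Lemma 8(3), its mean at $u=V$ is $\tilde O(n^{-1/4})$. Hence $\mathbb E|g(\hat V)-g(V)|\lesssim n^\kappa\sqrt\delta$, and likewise for the second tree. ∎

#### A.2.7 The error left by the last splits

**Lemma 10.** *For subagging, $\bar R\ge n^{-o(1)}\eta^2$.*

*Proof.* We measure the covariance between the fit and the noise, in the spirit of the search degrees of freedom of Tibshirani (2015). Fix a small $\kappa>0$ and put
$$
r=\eta n^{-\kappa},\qquad r_1=rn^{-\kappa},\qquad h_1=hn^{-\kappa},\qquad\Omega=\sqrt{nr/h^{p-1}}.
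$$
For a box $A\subset\mathbb R^{p-1}$, let $\Delta_t(s,A)$ be the sum of $w_i\varepsilon_i$ over $(s,s+t]\times A$, minus the sum over $(s-t,s]\times A$. Define
$$
\Delta=\frac1r\int_0^r\Delta_t\,dt,\qquad\Xi(x)=\frac1{r_1h_1^{p-1}}\int_0^{r_1}\Delta\big(x_1+u,\ x_{-1}+[0,h_1]^{p-1}\big)du.
$$
By (5), $\|\Xi\|_\infty\lesssim n^{p\kappa}\Omega$.

*A uniform lower bound.* Overwhelmingly, for all $s\in[r,1-r]$ and all boxes $A\subset[0,1]^{p-1}$ with $|A|\ge ch^{p-1}$,
$$
\frac1r\int_0^r|\Delta_t(s,A)|\,dt\ge L^{-K}\sqrt{nr|A|}. \tag{15}
$$
To prove this, divide $[0,r]$ into $\lceil L^2\rceil$ equal pieces. Given the design and weights, the increments of $\Delta_t$ over these pieces are independent. By the central limit theorem, each exceeds $c\sqrt{nr|A|}/L$ in absolute value with probability at least $\frac12$. There are polynomially many configurations of observations, so overwhelmingly each has one such increment. By (5), $|\Delta_t|$ stays of that order on an interval of length $rL^{-K}$.

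*One split.* Consider a split on covariate 1 other than the root. Let $\{s\}\times A$ be its face, and let the sides of its cell have order $H$. Put $y=(\bar Y_{C_L}+\bar Y_{C_R})/2$.

Moving the threshold while keeping the fitted values cannot reduce the residual sum of squares. Since $\bar Y_{C_R}>\bar Y_{C_L}$, the sum of $w_i(Y_i-y)$ is nonnegative on $(s,s+t]\times A$ and nonpositive on $(s-t,s]\times A$. Now subtract the sums of $f-y$, noting that $|f-y|\le KH$ on the cell. For $t\le r$ we get
$$
\Delta_t(s,A)\ge-Kn|A|r^2-\tilde O\big(H\sqrt{nr|A|}\big).
$$
Further, $\int_A\Xi(s,\cdot)$ is an average of $\Delta(s+u,A+v)$ over $u\le r_1$ and $|v|_\infty\le h_1$. By (5) and (15),
$$
\int_A\Xi(s,\cdot)\ge\big(L^{-K}-\tilde O(H+n^{-\kappa/2})\big)\sqrt{nr|A|}-Kn|A|r^2. \tag{16}
$$

*All splits.* Both sides of such a face descend from the same first-round cell. By Lemma 5, the jump of $T$ across the face is a positive constant of order $h$, plus an error whose mean absolute value is $O(\eta_+)$.

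At scale $H$, the number of faces has order $H^{-p}$ and each has area of order $H^{p-1}$. Multiply (16) by the constant jumps and sum. The last round contributes at least $L^{-K}\Omega$, while all negative terms total $\tilde O((h+n^{-\kappa/2})\Omega)$. Here we used $nr^2=n^{-3\kappa/2}\Omega$. The jump errors, the root face and the boundary of the cube contribute $\tilde O((\zeta+h)n^{p\kappa}\Omega)$.

Since $\mathbb E\int f_1'\,\Xi=0$, integration by parts gives, for small $\kappa$,
$$
\mathbb E\int(f-T)\,\partial_1\Xi\ge L^{-K}\Omega.
$$
Let $\Xi^*$ be defined like $\Xi$, but with all weights equal to one. Noise outside the subsample is independent of $T$, so we may replace $\Xi$ by $\Xi^*$. As $\Xi^*$ depends only on the data, we may then replace $T$ by $\bar T$. Direct calculation gives $\mathbb E\|\partial_1\Xi^*\|^2\le Knr/(r_1^2h_1^{p-1})$. Cauchy–Schwarz now yields $\bar R\ge n^{-K\kappa}\eta^2$, with $K$ independent of $\kappa$. ∎

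#### A.2.8 Combining the bounds

Put $\lambda=h/\delta$ and $\bar\psi_j(x)=\mathbb E[\psi_j(x_j,S_j(x))\mid\mathcal D_n]$. For a function $F$ of one resampled tree, $\mathbb E[\mathbb E(F\mid\mathcal D_n)^2]=\mathbb E[FF']$, where $F'$ uses an independent resample.

Points with some $x_j$ within $\sqrt\delta$ of $0$, $s_j$ or $1$ contribute $O(h^2\sqrt\delta)$. At all other points, apply Lemmas 6, 8(1) and 9. Since $\bar x^{-D}$ is integrable, this gives
$$
\mathbb E\|\bar\psi_j\|^2\le n^{o(1)}h^2\big(\lambda^D+\sqrt\delta\big).
$$
The same lemmas applied to $\chi_j$, together with (8), give
$$
\mathbb E\Big\|\bar T-f-\sum_j\bar\psi_j\Big\|^2\le n^{o(1)}h^2\big(\zeta^2+(\zeta\lambda)^D+\sqrt\delta\big). \tag{17}
$$
These two bounds prove part 2.

For part 3, suppose first that the first entry of $G(\alpha)$ is strictly the smaller. Then $\lambda^D$ is polynomially larger than the bracket in (17). The functions $\bar\psi_j$ are orthogonal in $L^2$, because $\bar\psi_j$ depends only on $x_1,\dots,x_j$ and integrates to zero in $x_j$. Lemmas 6, 8(2) and 9 give $\mathbb E\|\bar\psi_1\|^2\ge n^{-o(1)}h^2\lambda^D$. Hence $\bar R\ge n^{-o(1)}h^2\lambda^D$, for both resampling schemes.

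In the remaining case, Lemma 10 gives the matching lower bound for subagging. ∎

### A.3 Proof of Theorem 3

All weights now equal one. We first bound the loss from below by an in-sample quantity, and then show that this quantity is large.

*Small leaves.* Put $v_i=\min_{i'\ne i}\prod_j|X_{ij}-X_{i'j}|$. For $t\le1$ we have $\mathbb P(v_i\le t)\le Knt\log^{p-1}(e/t)$. Truncation at $n^{-3}$ and Markov's inequality give $\sum_i1/v_i\lesssim n^2$, with probability tending to one.

A non-root leaf $C$ was created by a cut halfway between some $X_i\in C$ and another observation in its parent. Hence $|C|\ge v_i/2$. Also, by (5), $N(C)\le2n|C|$ unless $N(C)\lesssim1$. Thus every pruning satisfies $\sum_CN(C)^2/|C|\lesssim n^2$, where the sum is over leaves.

Since $f_j'\asymp1$, we have $\|T-f\|^2\ge c\sum_C|C|(\bar\varepsilon_C^2+\operatorname{diam}(C)^2)$. By Cauchy–Schwarz,
$$
\mathcal E:=\frac1n\sum_CN(C)\big(|\bar\varepsilon_C|+\operatorname{diam}(C)\big)\lesssim\|T-f\|. \tag{18}
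$$

*The gain of a split.* Overwhelmingly, every box with $N\ge L^3$ observations has a split with $N\hat\Gamma^2\ge L^{-3}$. To see this, order its observations by covariate 1 and form $\lceil L^2\rceil$ disjoint pairs of consecutive equal blocks, each of size of order $N/L^2$. If all gains are below $L^{-3}$, the response sums in every pair differ by at most $2\sqrt{N/L^3}$. Given the design, these events are independent. Each has probability at most $\frac12$ by the Berry–Esseen theorem. A union bound over boxes proves the claim.

*Two cases.* Fix a small $\kappa>0$, and put $h_0=n^{-1/(p+2)+\kappa}$ and $m=n^{2/(p+2)-4\kappa}$. Apply Lemma 5 with $h\asymp h_0$. Nodes down to that depth contain more than $m$ observations. So a node with a child of at most $m$ observations has diameter $O(h_0)$.

Start at the root of a pruning. Whenever the smaller child has at most $m$ observations, set it aside and follow the larger child. Otherwise follow both children. This procedure reaches at most $n/m$ leaves.

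Suppose first that those leaves hold at least $n/3$ observations. Then at least $n/6$ observations lie in leaves with $N(C)\ge m/6$. By (5), such leaves have diameter at least $c(m/n)^{1/p}$. Hence $\mathcal E\ge cn^{-1/(p+2)-4\kappa/p}$.

Otherwise, the nodes set aside hold at least $2n/3$ observations. Those whose parent has fewer than $L^3$ observations account for at most $L^3n/m=o(n)$. For every other such node $A$, with parent $P$, the bound on the gain gives
$$
|\bar Y_A-\bar Y_P|\ge(2L^3m)^{-1/2}\gg h_0.
$$
Since $\operatorname{diam}(P)=O(h_0)$, it follows that $|\bar\varepsilon_A|+|\bar\varepsilon_P|\ge h_0$. Multiply by $N(A)$ and sum. The nodes $A$ are disjoint, and along any branch the ratios $N(A)/N(P)$ sum to at most $\log n$. Therefore
$$
nh_0/2\le(1+\log n)\sum_CN(C)|\bar\varepsilon_C|.
$$

In both cases $\mathcal E\ge n^{-1/(p+2)-3\kappa}$ for large $n$. Since $\kappa$ is arbitrary, (18) proves the theorem. ∎
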